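# Fixed Bases and Column Scaling Bound the Condition Number of the Orthogonal Subspaces System for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact-feasible quantum interior point methods express the Newton direction in bases of the nullspace and rowspace of the constraint matrix, chosen once. We determine how well these bases can be chosen. Every second-order cone optimization problem with strictly feasible primal and dual points has fixed orthonormal bases for which the condition number of the column-normalized Nesterov-Todd system converges along the central path. The limit is 1 under strict complementarity, and at most $10\,t\,2^{t/2}$ if strict complementarity fails in $t\ge1$ cones, whatever the data and the dimensions. In the worst case, no fixed bases and column scaling improve this by more than a constant factor. We also give a short-step method that recomputes its bases $\mathcal O((\log\log(1/\epsilon))^2)$ times and attains the same order of conditioning once the central path parameter is below a problem-dependent threshold.

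## 1 Introduction

A Second-Order Cone Optimization Problem (SOCOP) asks for the minimum of a linear function over the points of a product of $n$ Lorentz cones that satisfy $Ax=b$. Interior Point Methods (IPMs) solve it by following a central path whose parameter $\mu$ tends to zero. Quantum IPMs (QIPMs) solve the Newton systems along this path with a quantum linear system algorithm followed by tomography, so their directions are inexact.

Augustino, Terlaky and Zuluaga [3] keep the iterates feasible despite these errors. They write the primal direction in a basis $V$ of the nullspace of $A$ and the dual direction in a basis $W$ of the rowspace. The coefficients solve the *orthogonal subspaces system* (OSS). The running time depends on the condition number of the OSS, which in general diverges as $\mu\to0$.

Any two bases give the same exact Newton direction. In [3], $V$ comes from a QR factorization and $W=A^\top$. We ask what the best choice is. Can one pair of bases keep the OSS well conditioned all the way to optimality, if only its columns are rescaled between iterations? If so, what determines the condition number?

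### 1.1 Literature Review

The OSS was developed for linear and semidefinite optimization in [11, 2] and for SOCOPs in [3]. The bounds on its condition number in [1, 10, 11] depend on the data and grow as $\mu\to0$. Dalzell et al. [8] compare two nullspace bases and normalize rows, without obtaining a uniform bound. The recent extension [1] of [3] avoids small $\mu$ by restarting on shifted and rescaled problems, and states its running time in terms of the condition number of $A$.

Bounded condition numbers are known for other formulations. For linear optimization, Monteiro, O'Neal and Tsuchiya [13] obtain a bound depending on $A$ by selecting a maximum weight basis in each iteration. For SOCOPs, the reduced augmented system of Cai and Toh [5] is analyzed under strict complementarity and nondegeneracy. For semidefinite optimization, Chiu and Zhang [6] assume strict complementarity and an injectivity condition. These bounds also depend on the data. We know of no earlier bound along the central path of an arbitrary strictly feasible SOCOP that is independent of both $\mu$ and the data, even asymptotically.

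We use three earlier ideas. Ordering a basis by scale comes from linear optimization [13, 18]. Rescaling the central path by powers of $\mu$ was used in [16] under strict complementarity, and in [7] for a special degenerate class. Puiseux expansions of the path are studied in [4, 12].

### 1.2 Contributions

Let $t$ be the number of cones in which strict complementarity fails, that is, the size of the set $\mathcal T$ in the optimal partition [17]. Put

$$\Gamma_t=\max\{1,\;10\,t\,2^{t/2}\}.$$

We assume only that $A$ has full row rank and that the primal and dual problems are strictly feasible.

*(i)* There are fixed orthonormal bases for which the condition number of the column-normalized Nesterov-Todd OSS converges along the central path to a limit of at most $\Gamma_t$ (Theorem 1). Up to a constant factor, the bound extends to the short-step neighborhood. After a blockwise row normalization, it holds for all Monteiro-Zhang (MZ) directions (Corollary 1).

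*(ii)* For every even $t\ge4$ there is a problem on which all fixed bases and column scalings give a limit inferior of at least $t\,2^{t/2}/6$ for this system (Theorem 2).

*(iii)* The bases in *(i)* depend on the end of the central path, but adequate substitutes can be computed from the iterates. We obtain a method with $\mathcal O(\sqrt n\log(1/\epsilon))$ inexact Newton steps and $\mathcal O((\log\log(1/\epsilon))^2)$ basis updates. Its Newton systems have condition number at most $30\,\Gamma_t$ for all small $\mu$ (Theorem 3).

The data drop out of the bound because the limiting condition number is controlled by one number per cone. Primal-dual orthogonality bounds these numbers by the expected visit counts of a random walk with at most $t+1$ transient states.

The condition number bounds are asymptotic: how small $\mu$ must be depends on the problem. In particular, we do not claim a better worst-case running time than that of [1]. Classical arithmetic is assumed to be exact.

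Section 2 fixes notation and Section 3 analyzes the central path. Section 4 proves the upper and lower bounds, Section 5 presents the algorithm, and Section 6 concludes.

## 2 Preliminaries

For a matrix $M$ of full column rank, $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$. We write $\hat\kappa(M)$ for the condition number after the columns of $M$ are scaled to unit length. For symmetric $\Lambda$ and $\mu>0$, we set $\mu^\Lambda=\exp(\Lambda\ln\mu)$. Constants in estimates for $\mu\to0$ may depend on the problem.

### 2.1 The Primal and Dual SOCOPs

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n\subset\mathbb R^K$, where

$$\mathcal K_i=\{(x_{i0},x_{i1})\in\mathbb R\times\mathbb R^{k_i-1}:x_{i0}\ge\|x_{i1}\|\},\qquad k_i\ge2 .$$

We consider the pair

$$\min\{c^\top x:Ax=b,\ x\in\mathcal K\},\qquad \max\{b^\top y:A^\top y+s=c,\ s\in\mathcal K\}.$$

Throughout, $A$ has full row rank and both problems are strictly feasible. The nullspace and rowspace of $A$ are $\mathcal N(A)$ and $\mathcal R(A)$. Strict complementarity *holds in cone $i$* if some optimal pair has $x_i^*+s_i^*\in\operatorname{int}\mathcal K_i$. It fails in the remaining $t$ cones.

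### 2.2 Jordan algebra, scaling and the central path

In a single cone, let $e=(1,0)$, $J=\operatorname{diag}(1,-I)$, and

$$\mathbf{mat}(x)=\begin{pmatrix}x_0&x_1^\top\\x_1&x_0I\end{pmatrix},\quad x\circ s=\mathbf{mat}(x)s,\quad \det x=x^\top Jx,\quad x^{-1}=\frac{Jx}{\det x}.$$

The eigenvalues of $x$ are $x_0\pm\|x_1\|$. For interior $x$, let $T_x$ be the positive definite square root of $2xx^\top-(\det x)J$. Then $T_xe=x$ and $T_{x^{-1}}=T_x^{-1}$, and the extreme eigenvalues of $T_x$ are those of $x$. These definitions extend blockwise to $\mathcal K$. The local norm is $\|v\|_x=\|T_x^{-1}v\|$, with inner product $\langle\cdot,\cdot\rangle_x$.

Let $\mathcal G$ be the group of block diagonal matrices that map each $\mathcal K_i$ onto itself. It contains every $T_x$ and is closed under transposition. For $G\in\mathcal G$,

$$T_{Gx}^2=GT_x^2G^\top,\qquad (Gx)^{-1}=G^{-\top}x^{-1},\qquad \|Gv\|_{Gx}=\|v\|_x. \tag{1}$$

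The central path $(x(\mu),y(\mu),s(\mu))$ consists of the strictly feasible points with $s=\mu x^{-1}$. Since $\mathcal N(A)\perp\mathcal R(A)$, every feasible pair $(x,s)$ satisfies

$$x^\top s(\mu)+x(\mu)^\top s=x^\top s+n\mu. \tag{2}$$

Each cone contributes nonnegative terms to the left side.

For interior $x$ and $s$, put $X=\mathbf{mat}(x)$, $S=\mathbf{mat}(s)$, and

$$w_{xs}=T_xs,\qquad R_{xs}=T_xX^{-1}ST_x,\qquad \delta(x,s,\mu)=\sqrt2\,\|w_{xs}-\mu e\|/\mu .$$

Thus $\delta^2$ is the sum of $(\lambda-1)^2$ over the $2n$ eigenvalues $\lambda$ of $w_{xs}/\mu$. The $i$-th block of $w_{xs}$ has first coordinate $x_i^\top s_i$ and determinant $\det x_i\det s_i$. Hence $\delta$ is invariant under $(x,s)\mapsto(G^\top x,G^{-1}s)$. From [14, Lemmas 1, 3 and 7] we use

$$T_xX^{-1}e=e,\quad \|R_{xs}-\mathbf{mat}(w_{xs})\|\le2\delta\mu,\quad \|R_{xs}-\mu I\|\le3\delta\mu,\quad \|u\circ v\|\le\sqrt2\|u\|\|v\|. \tag{3}$$

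### 2.3 The orthogonal subspaces system

Let the columns of $V$ and $W$ be bases of $\mathcal N(A)$ and $\mathcal R(A)$. For $G\in\mathcal G$, put $\tilde x=G^\top x$ and $\tilde s=G^{-1}s$. The MZ direction with scaling $G$ and target $\mu$ is $\Delta x=Vz_1$, $\Delta s=-Wz_2$, where

$$M_Gz=\mu e-w_{\tilde x\tilde s},\qquad M_G=T_{\tilde x}\tilde X^{-1}\begin{bmatrix}\tilde SG^\top V&-\tilde XG^{-1}W\end{bmatrix}. \tag{4}$$

This is system (33) of [3] multiplied by the block diagonal matrix $T_{\tilde x}\tilde X^{-1}$. Its relative residual is the quantity bounded in assumption (AR2) of [3].

By (1), the matrix $U=T_{\tilde x}^{-1}G^\top T_x=T_{\tilde x}G^{-1}T_x^{-1}$ is orthogonal, and

$$M_G=\begin{bmatrix}R_{\tilde x\tilde s}UT_x^{-1}V&-UT_xW\end{bmatrix}. \tag{5}$$

On the central path, therefore, $M_G=UM(\mu)$ with

$$M(\mu)=\begin{bmatrix}\mu T_{x(\mu)}^{-1}V&-T_{x(\mu)}W\end{bmatrix}.$$

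For the Nesterov-Todd scaling on the central path, both $U$ and $T_{\tilde x}\tilde X^{-1}$ are the identity. So $M(\mu)$ is exactly the Nesterov-Todd OSS matrix. Its two blocks are orthogonal to each other, because $V^\top W=0$.

## 3 Technical Results

### 3.1 The rescaled central path

Given a unit vector $u\in\mathbb R^{k_i-1}$, we describe $v\in\mathbb R^{k_i}$ by the coordinates

$$p=v_0+u^\top v_1,\qquad v^\perp=v_1-(u^\top v_1)u,\qquad q=v_0-u^\top v_1 .$$

Then $\det v=pq-\|v^\perp\|^2$. For $r,r'>0$, the map that multiplies $(p,v^\perp,q)$ by $(r,\sqrt{rr'},r')$ is therefore an automorphism of $\mathcal K_i$.

**Lemma 1.** *There are numbers $a_i$ and $g_i\ge0$ with $a_i^\pm:=a_i\pm g_i\in[0,1]$, unit vectors $u_i$, a point $\bar x\in\operatorname{int}\mathcal K$ and a number $\vartheta>0$ with the following properties. Let $\Lambda=\mathbf{mat}(l)$, where $l_i=(a_i,-g_iu_i)$.*

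*(a) We have $\mu^\Lambda\in\mathcal G$, and $\hat x(\mu)=\mu^{-\Lambda}x(\mu)$ satisfies $\hat x(\mu)=\bar x+\mathcal O(\mu^\vartheta)$ and $\mu\,\hat x'(\mu)=\mathcal O(\mu^\vartheta)$.*

*(b) The eigenvalues of $x_i(\mu)$ are $\Theta(\mu^{a_i^-})$ and $\Theta(\mu^{a_i^+})$. If strict complementarity holds in cone $i$, then $a_i^\pm\in\{0,1\}$.*

*Proof.* The path is semialgebraic, so its coordinates have convergent Puiseux expansions near $\mu=0$; see [12, Section 3.5]. Applying (2) with $(x,s)=(x(1),s(1))$ shows that $x(\mu)$ and $s(\mu)$ are bounded on $(0,1]$.

Define rational numbers by $x_{i0}(\mu)=\Theta(\mu^{a_i^-})$ and $\det x_i(\mu)=\Theta(\mu^{2a_i})$, and let $g_i=a_i-a_i^-\ge0$. The larger eigenvalue of $x_i(\mu)$ is $\Theta(\mu^{a_i^-})$, so the smaller is $\Theta(\mu^{a_i^+})$. Boundedness of $x$ and of $s=\mu x^{-1}$ gives $a_i^-\ge0$ and $a_i^+\le1$.

For any unit vector $u_i$, the block $\Lambda_i$ multiplies $(p,v^\perp,q)$ by $(a_i^-,a_i,a_i^+)$. Hence $\mu^\Lambda\in\mathcal G$. We now choose $u_i$ so that $\hat x_i$ is bounded. If $g_i=0$, any choice works.

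Suppose $g_i>0$. Then $\det x_i/x_{i0}^2\to0$, so the bounded Puiseux series $x_{i1}/x_{i0}$ tends to a unit vector, which we take as $u_i$. In the associated coordinates of $x_i(\mu)$, we have $p(\mu)=\Theta(\mu^{a_i^-})$ and $\zeta(\mu):=x_i^\perp(\mu)/p(\mu)\to0$. Since $q\ge p\|\zeta\|^2$,

$$\begin{aligned}x_i(\mu)^\top Jx_i(\tfrac\mu2)&=\tfrac12\big(p(\mu)q(\tfrac\mu2)+p(\tfrac\mu2)q(\mu)\big)-x_i^\perp(\mu)^\top x_i^\perp(\tfrac\mu2)\\&\ge\tfrac12\,p(\mu)\,p(\tfrac\mu2)\,\|\zeta(\mu)-\zeta(\tfrac\mu2)\|^2 .\end{aligned}$$

By (2), $x_i(\mu/2)^\top s_i(\mu)\le2n\mu$, so the left side is at most $2n\det x_i(\mu)$. Hence $\|\zeta(\mu)-\zeta(\mu/2)\|=\mathcal O(\mu^{g_i})$. Summing over $\mu,\mu/2,\mu/4,\dots$ gives $\zeta(\mu)=\mathcal O(\mu^{g_i})$. It follows that $x_i^\perp=\mathcal O(\mu^{a_i})$ and $q=(\det x_i+\|x_i^\perp\|^2)/p=\mathcal O(\mu^{a_i^+})$.

Thus $\hat x$ is a bounded convergent Puiseux series, which gives the estimates in (a). Its limit is interior because $\det\hat x_i=\mu^{-2a_i}\det x_i=\Theta(1)$.

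For the last claim, let $(x^*,s^*)$ be optimal with $x_i^*+s_i^*$ interior. Write $x_i(\mu)=\lambda_+f_++\lambda_-f_-$, where $f_\pm=\frac12(1,\pm v)$ and $\|v\|=1$. Then $s_i(\mu)=(\mu/\lambda_+)f_++(\mu/\lambda_-)f_-$. By (2), $f_\pm^\top x_i^*\le n\lambda_\pm$ and $f_\pm^\top s_i^*\le n\mu/\lambda_\pm$. So $\lambda_\pm+\mu/\lambda_\pm$ is bounded away from zero, which excludes exponents in $(0,1)$. $\square$

Let $\Pi_a$ be the orthogonal projector onto $\ker(\Lambda-aI)$. We decrease $\vartheta$, if necessary, so that distinct eigenvalues of $\Lambda$ differ by at least $\vartheta$.

### 3.2 Defects and a random walk

The eigenspaces of $\Lambda$ need not be orthogonal in the local norm at $\bar x$. We measure the failure by the *defect* of each cone:

$$d_i=\|\bar x_i^\perp\|^2/\det\bar x_i\ \text{ if } g_i>0,\qquad d_i=0\ \text{ if } g_i=0 .$$

If $g_i>0$, the coordinates of $\bar x_i$ satisfy $pq=(1+d_i)\det\bar x_i$. The components of $\bar x_i$ for the eigenvalues $a_i^-,a_i,a_i^+$ therefore have inner products $(1+d_i)/2$, $-d_i$, $(1+d_i)/2$ with $\bar x_i^{-1}$. If $g_i=0$, there is one component, with inner product 1. Summing over the cones gives

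$$\varphi_a:=\bar x^\top\Pi_a\bar x^{-1}=\sum_{i=1}^n\Big(\frac{1+d_i}2\big(\mathbf 1[a_i^-=a]+\mathbf 1[a_i^+=a]\big)-d_i\,\mathbf 1[a_i=a]\Big). \tag{6}$$

**Lemma 2.** *For every $a\in(0,1)$, we have $\varphi_a=0$.*

*Proof.* For fixed $r>0$, Lemma 1 and (1) give

$$x(r\mu)=\mu^\Lambda r^\Lambda(\bar x+o(1)),\qquad s(r\mu)=\mu^{I-\Lambda}r^{I-\Lambda}(\bar x^{-1}+o(1)).$$

Divide the identity $(x(r\mu)-x(\mu))^\top(s(2\mu)-s(\mu))=0$ by $\mu$ and let $\mu\to0$. We obtain

$$\sum_a\varphi_a\,(2^{1-a}-1)(r^a-1)=0\qquad\text{for all } r>0 .$$

The functions $r^a-1$ with $a\ne0$ are linearly independent, and $2^{1-a}\ne1$ for $a\ne1$. $\square$

The next lemma reads these equations as conservation of flow.

**Lemma 3.** *Every defect satisfies $d_i\le t\,2^{t/2}$.*

*Proof.* For $a\in(0,1)$, put

$$F(a)=\sum_{i:\,a_i=a}d_i,\qquad F_0(a)=\frac12\sum_i\big(\mathbf 1[a_i^-=a]+\mathbf 1[a_i^+=a]\big),$$

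and let $\mathcal L=\{a:F(a)>0\}$. A cone with $d_i>0$ has $a_i^-<a_i<a_i^+$, so $a_i\in\mathcal L$. If strict complementarity holds in such a cone, then $a_i=1/2$ by Lemma 1(b). Hence $|\mathcal L|\le t+1$. The same lemma gives $\sum_aF_0(a)\le t$.

By (6) and Lemma 2,

$$F(a)=F_0(a)+\sum_i\frac{d_i}2\big(\mathbf 1[a_i^-=a]+\mathbf 1[a_i^+=a]\big). \tag{7}$$

In particular, every $a_i^\pm$ lies in $\mathcal L\cup\{0,1\}$.

Define a Markov chain on $\mathcal L\cup\{0,1\}$ in which 0 and 1 are absorbing. From $a\in\mathcal L$, pick a cone $i$ with $a_i=a$ with probability $d_i/F(a)$. Then move to $a_i^-$ or $a_i^+$ with probability $1/2$ each. Every step thus goes strictly up or strictly down with equal probability.

Suppose that $j$ states of $\mathcal L$ lie above $a$ and $j'$ lie below it. Starting at $a$, the chain moves only upward until absorption with probability at least $2^{-j-1}$. It moves only downward with probability at least $2^{-j'-1}$. So it never returns to $a$ with probability at least

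$$2^{-j-1}+2^{-j'-1}\ge2^{-(j+j')/2}\ge2^{-t/2}.$$

From any starting state, the expected number of visits to $a$ is therefore at most $2^{t/2}$.

Let $P$ be the transition matrix restricted to $\mathcal L$. We have shown that all entries of $\sum_{k\ge0}P^k$ are at most $2^{t/2}$. Equation (7) says $F=F_0+FP$, so $F=F_0\sum_kP^k$. Hence $F(a)\le t\,2^{t/2}$ for all $a\in\mathcal L$, and the claim follows. $\square$

**Lemma 4.** *Let $\chi=\max_i(\sqrt{d_i}+\sqrt{1+d_i})^2$. For every $v\in\mathbb R^K$,*

$$\chi^{-2}\sum_a\|\Pi_av\|_{\bar x}^2\le\|v\|_{\bar x}^2\le\min\{3,\chi^2\}\sum_a\|\Pi_av\|_{\bar x}^2 .$$

*The same holds with $\bar x^{-1}$ in place of $\bar x$. Moreover, $\chi\min\{\sqrt3,\chi\}\le\Gamma_t$.*

*Proof.* It suffices to treat one cone, and the case $g_i=0$ is trivial. The factor 3 follows from the Cauchy-Schwarz inequality, since $\Lambda_i$ has at most three distinct eigenvalues.

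Let $g_i>0$. Choose an automorphism $H$ of the form $(r,\sqrt{rr'},r')$ for which $H\bar x_i$ has $p=q=\sqrt{1+d_i}$. Then $H\bar x_i$ has determinant 1 and eigenvalues $\sqrt{1+d_i}\pm\sqrt{d_i}$. By (1),

$$\chi^{-1}\|Hv\|^2\le\|v\|_{\bar x_i}^2\le\chi\|Hv\|^2 .$$

Since $H$ commutes with every $\Pi_a$, we have $\|Hv\|^2=\sum_a\|H\Pi_av\|^2$. This gives the factors $\chi^{\pm2}$. The point $\bar x_i^{-1}$ has the same defect as $\bar x_i$, so the argument applies to it too.

If $t=0$, then $\chi=1$ by Lemma 3. If $t\ge1$, then $\sqrt3\chi\le\sqrt3(2+4t\,2^{t/2})\le10\,t\,2^{t/2}$. $\square$

### 3.3 Points near the central path

The following comparison uses the functional proximity measure of Nesterov and Todd [15].

**Lemma 5.** *Let $(x,s)$ be strictly feasible with $\delta=\delta(x,s,\mu)<1/3$. Then $\|x-x(\mu)\|_{x(\mu)}\le2\delta$. For all bases $V,W$ and all $G\in\mathcal G$,*

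$$\hat\kappa(M_G)\le16\Big(\frac{1+3\delta}{1-3\delta}\Big)^2\hat\kappa(M(\mu)).$$

*Proof.* Let $\psi(\lambda)=\lambda-1-\ln\lambda\ge0$, and let $\Psi(v)$ be the sum of $\psi$ over the eigenvalues of $v$. Put $u=T_{x(\mu)}^{-1}x$ and $v=T_{x(\mu)}s/\mu$. By (2), $e^\top u+e^\top v=e^\top w_{xs}/\mu+n$. In each cone, $\det u\det v=\det(w_{xs}/\mu)$. Therefore

$$\Psi(u)+\Psi(v)=\Psi(w_{xs}/\mu)\le\frac{\delta^2}{2(1-\delta)}\le\frac{3\delta^2}4<\frac1{12}.$$

Hence the eigenvalues of $u$ lie in $[1/2,2]$. On this interval $\psi(\lambda)\ge(\lambda-1)^2/8$, so $\|u-e\|^2\le3\delta^2$. This proves the first claim.

Let $N=[\mu T_x^{-1}V\ \ {-T_xW}]$. Since $T_x^2=T_{x(\mu)}T_u^2T_{x(\mu)}$, we have $\|Nz\|/\|M(\mu)z\|\in[1/2,2]$. By (3), (5) and the orthogonality of the blocks of $N$,

$$\|M_Gz-UNz\|\le3\delta\|\mu T_x^{-1}Vz_1\|\le3\delta\|Nz\|.$$

So $\|M_Gz\|/\|M(\mu)z\|$ lies in $[(1-3\delta)/2,\,2(1+3\delta)]$. For a common column scaling, the two condition numbers thus differ by a factor of at most $4(1+3\delta)/(1-3\delta)$. The ratios of the column norms lie in the same interval, which costs this factor once more. $\square$

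## 4 The Choice of Bases

### 4.1 The upper bound

**Theorem 1.** *Suppose that $A$ has full row rank, both problems are strictly feasible, and strict complementarity fails in $t$ cones. Then there are orthonormal bases $V$ of $\mathcal N(A)$ and $W$ of $\mathcal R(A)$ such that $\lim_{\mu\to0}\hat\kappa(M(\mu))$ exists and is at most $\Gamma_t$.*

*Proof.* For an eigenvalue $a$ of $\Lambda$, let $E_{\le a}$ and $E_{<a}$ be the sums of the eigenspaces for eigenvalues at most $a$ and less than $a$. Let $L_a$ be the orthogonal complement of $\mathcal N(A)\cap E_{<a}$ in $\mathcal N(A)\cap E_{\le a}$. Then $\mathcal N(A)$ is the orthogonal sum of the spaces $L_a$, and $\Pi_a$ is injective on $L_a$.

In each $L_a$, choose an orthonormal basis that diagonalizes the positive definite form $v\mapsto\|\Pi_av\|_{\bar x}^2$. Let $V$ consist of all these vectors. A column $v_j\in L_a$ satisfies

$$\mu^a\mu^{-\Lambda}v_j=\Pi_av_j+\mathcal O(\mu^\vartheta). \tag{8}$$

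Put $f_j=\Pi_av_j/\|\Pi_av_j\|_{\bar x}$. By (1),

$$\langle v_j,v_k\rangle_{x(\mu)}=\langle\mu^{-\Lambda}v_j,\mu^{-\Lambda}v_k\rangle_{\hat x(\mu)}.$$

By (8), the Gram matrix of the normalized columns of $T_{x(\mu)}^{-1}V$ therefore converges to $(\langle f_j,f_k\rangle_{\bar x})_{jk}$.

The $f_j$ that lie in one eigenspace are orthonormal for $\langle\cdot,\cdot\rangle_{\bar x}$. So $v=\sum_jz_jf_j$ satisfies $\sum_a\|\Pi_av\|_{\bar x}^2=\|z\|^2$. By Lemma 4, the limiting Gram matrix has its spectrum in $[\chi^{-2},\min\{3,\chi^2\}]$.

For the second block, note that $\|T_{x(\mu)}w\|=\|w\|_{x(\mu)^{-1}}$ and $x(\mu)^{-1}=\mu^{-\Lambda}\hat x(\mu)^{-1}$. The same construction with $(\mathcal R(A),-\Lambda,\bar x^{-1})$ in place of $(\mathcal N(A),\Lambda,\bar x)$ gives $W$, with the same bounds.

The two blocks of $M(\mu)$ are orthogonal. Hence $\hat\kappa(M(\mu))$ converges to a limit of at most $\chi\min\{\sqrt3,\chi\}\le\Gamma_t$. $\square$

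**Corollary 1.** *For the bases of Theorem 1 there is a $\mu_*>0$ such that $\hat\kappa(M_G)\le30\,\Gamma_t$ for every $G\in\mathcal G$ and every strictly feasible pair with $\delta(x,s,\mu)\le1/20$ for some $\mu\le\mu_*$.*

*Proof.* For $\delta\le1/20$, the factor in Lemma 5 is less than $29.3$. $\square$

### 4.2 The lower bound

We first describe the limit for an arbitrary basis. For $v\ne0$, let $\operatorname{ord}(v)$ be the largest $a$ with $\Pi_av\ne0$, and let $\operatorname{lead}(v)=\Pi_{\operatorname{ord}(v)}v$. Put

$$\kappa_*(V,W)=\liminf_{\mu\to0}\ \inf_D\ \kappa(M(\mu)D),$$

where $D$ ranges over the positive diagonal matrices.

**Lemma 6.** *If the vectors $\operatorname{lead}(v_j)$, for $v_j$ the columns of $V$, are linearly dependent, then $\kappa_*(V,W)=\infty$. Otherwise $\kappa_*(V,W)\ge\|\Pi_av\|_{\bar x}/\|v\|_{\bar x}$ for every $a$ and every nonzero $v$ in their span.*

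*Proof.* Let $Y(\mu)$ have the columns $\mu^{\operatorname{ord}(v_j)}T_{\hat x(\mu)}^{-1}\mu^{-\Lambda}v_j$. These converge to $T_{\bar x}^{-1}\operatorname{lead}(v_j)$. By (1), the first block of $M(\mu)D$ has the same Gram matrix as $Y(\mu)D'$ for some positive diagonal $D'$. Hence $\kappa(M(\mu)D)\ge\kappa(Y(\mu)D')$.

For any $z$ and any diagonal 0-1 matrix $E$,

$$\|YEz\|\le\sigma_{\max}(YD')\,\|D'^{-1}z\|\le\kappa(YD')\,\|Yz\| .$$

In the dependent case, let $z$ be a linear dependence and let $E$ select one of its nonzero entries. In the independent case, write $v=\sum_jz_j\operatorname{lead}(v_j)$ and let $E$ select the columns of order $a$. Letting $\mu\to0$ proves both claims. $\square$

The lemma shows that the choice of basis in Theorem 1 matters. Suppose that two of the spaces $L_a$ are nonzero. Then all columns of a generic $V$ have the same order, and their leading parts are dependent. No column scaling keeps the condition number bounded for such a basis.

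**Theorem 2.** *For every even $t\ge4$ there is a primal and dual strictly feasible SOCOP with rational data and $t$ cones of dimension three, in all of which strict complementarity fails, such that*

$$\kappa_*(V,W)\ge t\,2^{t/2}/6$$

*for all bases $V$ and $W$.*

*Proof.* We build a problem whose random walk escapes slowly from the state $1/2$. Write $t=2\ell+2$, and put $h_j=2^{j-\ell-2}$ for $1\le j\le\ell+1$, so that $h_{\ell+1}=1/2$. Let $d=\ell\,2^\ell$. We prescribe the following exponents and defects, for $1\le j\le\ell$.

| Cone | $a_i^-$ | $a_i$ | $a_i^+$ | $d_i$ |
|---|---|---|---|---|
| middle (two copies) | $\frac12-h_1$ | $\frac12$ | $\frac12+h_1$ | $d$ |
| upper $j$ | $\frac12$ | $\frac12+h_j$ | $\frac12+h_{j+1}$ | $1+2^{1-j}d$ |
| lower $j$ | $\frac12-h_{j+1}$ | $\frac12-h_j$ | $\frac12$ | $1+2^{1-j}d$ |

Take $u_i=(1,0)$ and $\bar x_i=(d_i+\frac12,\frac12,d_i)$. This point has determinant $d_i$ and defect $d_i$. Formula (6) is an algebraic identity, and here it gives

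$$\begin{aligned}\varphi_{1/2\pm h_1}&=2\cdot\tfrac12(1+d)-(1+d)=0,\\ \varphi_{1/2\pm h_j}&=\tfrac12(2+2^{2-j}d)-(1+2^{1-j}d)=0\qquad(2\le j\le\ell),\\ \varphi_{1/2}&=\textstyle\sum_{j=1}^\ell(2+2^{1-j}d)-2d=2\ell-2^{1-\ell}d=0 .\end{aligned}$$

Let the rows of $A$ be the vectors $\Pi_a\bar x^{-1}$, for the eigenvalues $a\ne1$ of $\Lambda$. They are nonzero and mutually orthogonal. Let $b=A\bar x$ and $c=\Pi_1\bar x^{-1}$.

The entry of $A\mu^\Lambda\bar x$ in row $a$ is $\mu^a\varphi_a$. This equals $\varphi_a$, because $a=0$ or $\varphi_a=0$. Also

$$\mu(\mu^\Lambda\bar x)^{-1}=c+\sum_{a<1}\mu^{1-a}\Pi_a\bar x^{-1}\in c+\mathcal R(A).$$

So both problems are strictly feasible, and the central path is $x(\mu)=\mu^\Lambda\bar x$. Each cone has $a_i^-$ or $a_i^+$ in $(0,1)$. By Lemma 1(b), strict complementarity fails in every cone.

The space $\mathcal N(A)$ is invariant under each $\Pi_a$, so it contains the vectors $\operatorname{lead}(v_j)$. By Lemma 6 we may assume that they are independent, and then they span $\mathcal N(A)$.

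Let $v$ equal $\bar x_i$ in the first middle cone, $-\bar x_i$ in the second, and zero elsewhere. These two cones have identical columns in $A$, so $v\in\mathcal N(A)$. We have $\|v\|_{\bar x}^2=2$. The nonzero blocks of $\Pi_{1/2}v$ are $\pm(0,0,d)$. Using $T_{\bar x_i}^{-2}=2\bar x_i^{-1}(\bar x_i^{-1})^\top-J/d$, we get $\|\Pi_{1/2}v\|_{\bar x}^2=2(2d^2+d)$. Lemma 6 now yields

$$\kappa_*(V,W)\ge\sqrt2\,d=\frac{\sqrt2}4(t-2)\,2^{t/2}\ge\frac{t\,2^{t/2}}6 .\qquad\square$$

## 5 An Inexact-Feasible Method with Few Basis Updates

The bases of Theorem 1 depend on $\Lambda$, which is not known in advance. However, Lemma 1 shows that $\mu x'(\mu)$ is close to $\Lambda x(\mu)=l\circ x(\mu)$. We can thus estimate $l$ by dividing the tangent of the path by $x(\mu)$ in the Jordan algebra.

For $0<\nu\le1/16$, put

$$\omega=\omega(\nu)=\nu^{1/\ln\ln(1/\nu)} .$$

Then $\nu\le\omega\le e^{-e}$. As $\nu\to0$, we have $\nu^\vartheta=\mathcal O(\omega^2)$ and $\omega\ln(1/\nu)\to0$.

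### 5.1 Computing the bases

**Algorithm 1** Basis update

*Input:* $\nu\le1/16$, $x\in\operatorname{int}\mathcal K$ and $\dot x\in\mathbb R^K$.

1. Set $\tilde\Lambda=\mathbf{mat}(X^{-1}\dot x)$.
2. Let $P$ be the orthogonal projector onto $\nu^{-\tilde\Lambda}\mathcal N(A)$. Compute an orthonormal eigenbasis of $P\tilde\Lambda$ on this subspace.
3. Sort the eigenvectors by eigenvalue, and split them into groups at every gap larger than $\omega$.
4. Multiply each group by $\nu^{\tilde\Lambda}$ and orthonormalize it for $\langle\cdot,\cdot\rangle_x$. The resulting vectors form $V$.
5. Obtain $W$ by repeating steps 2–4 with $(\mathcal R(A),-\tilde\Lambda,x^{-1})$ in place of $(\mathcal N(A),\tilde\Lambda,x)$.

For every input, the output is a pair of bases of $\mathcal N(A)$ and $\mathcal R(A)$.

**Proposition 1.** *Suppose that $x=\nu^\Lambda(\bar x+\mathcal O(\omega^2))$ and $\dot x=\nu^\Lambda(\Lambda\bar x+\mathcal O(\omega^2))$ as $\nu\to0$. Then the output of Algorithm 1 satisfies $\hat\kappa(M(\mu))\le\Gamma_t+o(1)$, uniformly for $\omega\nu/2\le\mu\le\nu$.*

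*Proof.* Put $\varepsilon=\omega^2\ln(1/\nu)$, so that $\varepsilon/\omega\to0$.

*The error in $\tilde\Lambda$.* Let $r=\dot x-\Lambda x=\nu^\Lambda\mathcal O(\omega^2)$. Since $\Lambda x=Xl$, we have $\tilde\Lambda-\Lambda=\mathbf{mat}(f)$ with $f=X^{-1}r$. In cone $i$,

$$f_{i0}=\frac{x_i^\top Jr_i}{\det x_i},\qquad f_{i1}=\frac{r_{i1}-f_{i0}x_{i1}}{x_{i0}} .$$

The first quotient is unchanged when $\nu^{-\Lambda}$ is applied to both $x$ and $r$, so $f_{i0}=\mathcal O(\omega^2)$. Since $x_{i0}=\Theta(\nu^{a_i^-})$, the second gives $f_{i1}=\mathcal O(\omega^2)$. Moreover $r_i^\perp=\mathcal O(\omega^2\nu^{a_i})$ and $x_i^\perp=\mathcal O(\nu^{a_i})$, so $f_i^\perp=\mathcal O(\omega^2\nu^{g_i})$.

The matrix $\mathbf{mat}(f_i)-\mathbf{mat}((0,f_i^\perp))$ commutes with $\Lambda_i$. The matrix $\mathbf{mat}((0,f_i^\perp))$ only connects eigenspaces of $\Lambda_i$ whose eigenvalues differ by $g_i$. Hence

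$$B(\tau):=\tau^{-\Lambda}(\tilde\Lambda-\Lambda)\tau^\Lambda=\mathcal O(\omega^2)\qquad\text{uniformly for }\nu\le\tau\le1 .$$

The matrix $\Phi(\tau)=\tau^{-\Lambda}\tau^{\tilde\Lambda}$ satisfies $\tau\Phi'=B\Phi$ and $\Phi(1)=I$. Grönwall's inequality gives $\Phi(\nu)=I+\mathcal O(\varepsilon)$.

*The groups.* Let $P_0$ be the orthogonal projector onto $\bigoplus_a\Pi_aL_a$, with $L_a$ as in Theorem 1. It commutes with $\Lambda$. Since $\nu^{-\tilde\Lambda}\mathcal N(A)=\Phi(\nu)^{-1}\nu^{-\Lambda}\mathcal N(A)$, equation (8) gives $P=P_0+\mathcal O(\varepsilon)$.

Let $v$ be a unit eigenvector from step 2, with eigenvalue $\lambda$. Then

$$\Lambda v=\Lambda P_0v+\mathcal O(\varepsilon)=P_0\Lambda v+\mathcal O(\varepsilon)=\lambda v+\mathcal O(\varepsilon).$$

So $\lambda=a+\mathcal O(\varepsilon)$ and $v=\Pi_av+\mathcal O(\varepsilon)$ for some eigenvalue $a$ of $\Lambda$. Because $\varepsilon=o(\omega)$ and $\omega=o(1)$, for small $\nu$ two eigenvectors share a group exactly when they have the same $a$.

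*The Gram matrix.* Let $v_j$ be a column of $V$ from group $a$, and put $f_j=\Pi_a\nu^{-\Lambda}v_j$. By (1), the vectors $\nu^{-\Lambda}v_j$ of this group are orthonormal in the local norm at $\bar x+\mathcal O(\omega^2)$. They are images under $\Phi(\nu)$ of linear combinations of the eigenvectors in the group. Hence $\nu^{-\Lambda}v_j=f_j+\mathcal O(\varepsilon)$, and the $f_j$ of one group are orthonormal for $\langle\cdot,\cdot\rangle_{\bar x}$ up to $\mathcal O(\varepsilon)$.

The eigenvalues of $aI-\Lambda$ lie in $[-1,1]$. For $\omega\nu/2\le\mu\le\nu$, it follows that

$$(\mu/\nu)^a\mu^{-\Lambda}v_j=(\mu/\nu)^{aI-\Lambda}\nu^{-\Lambda}v_j=f_j+\mathcal O(\varepsilon/\omega)=f_j+o(1).$$

This estimate replaces (8) in the proof of Theorem 1. The Gram matrix of the normalized columns of $T_{x(\mu)}^{-1}V$ thus has its spectrum within $o(1)$ of $[\chi^{-2},\min\{3,\chi^2\}]$.

The argument for $W$ is the same, with $\Phi(\nu)^{-\top}=\nu^\Lambda\nu^{-\tilde\Lambda}$ in place of $\Phi(\nu)$. $\square$

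### 5.2 Polynomial convergence

An *inexact Newton step with target $\mu$* chooses any $G\in\mathcal G$ and any $z$ that solves (4) with relative residual at most $1/5$. It replaces $(x,s)$ by $(x+Vz_1,\,s-Wz_2)$, which preserves the equality constraints. The next lemma adapts the short-step analysis of [14, 3] to a prescribed target.

**Lemma 7.** *If $(x,s)$ is strictly feasible and $\delta=\delta(x,s,\mu)\le1/20$, then an inexact Newton step with target $\mu$ gives a strictly feasible pair with $\delta(x^+,s^+,\mu)\le\delta/2$.*

*Proof.* By scale invariance we may take $G=I$. Put $u=T_x^{-1}\Delta x$, $v=T_x\Delta s/\mu$, $w=w_{xs}/\mu$ and $R=R_{xs}/\mu$. Then $u^\top v=0$ and $Ru+v=e-w+r$, where $\sqrt2\|r\|\le\delta/5$. By (3), $(1-3\delta)\|u+v\|\le1.2\,\delta/\sqrt2$, so $\|u\|^2+\|v\|^2\le\delta^2$.

For $\alpha\in[0,1]$,

$$(e+\alpha u)\circ(w+\alpha v)-e=(1-\alpha)(w-e)+\alpha r+\alpha(\mathbf{mat}(w)-R)u+\alpha^2u\circ v .$$

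By (3), $\sqrt2$ times the norm of this vector is at most

$$(1-\alpha)\delta+\alpha\big(\delta/5+(2\sqrt2+1)\delta^2\big)\le(1-\alpha/2)\delta .$$

In each cone, any two vectors satisfy

$$\det x\det s-\det(x\circ s)=\|x_1\|^2\|s_1\|^2-(x_1^\top s_1)^2\ge0 .$$

The product $(e+\alpha u)\circ(w+\alpha v)$ stays interior, so neither factor reaches the boundary. The same identity gives $\|w_{xs}-\mu e\|\le\|x\circ s-\mu e\|$ for all interior pairs. Apply this to $(T_x^{-1}x^+,T_xs^+)=(e+u,\mu(w+v))$, and use the invariance of $\delta$. $\square$

We normalize the initial target to $\mu=1$, which amounts to rescaling $c$.

**Algorithm 2** Short-step method with basis updates

*Input:* $\epsilon\in(0,1/16)$, any bases $V,W$, and a strictly feasible pair with $\delta(x,s,1)\le1/40$.

Set $\mu=1$, $\tau=1/16$ and $\sigma=1-1/(50\sqrt{2n})$.

**while** $\mu>\epsilon$:

1. Set $\mu\leftarrow\sigma\mu$ and take one inexact Newton step with target $\mu$.
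2. **if** $\mu\le\tau$:
   - (a) Set $\nu=\mu$, $\omega=\omega(\nu)$, $h=(1-\sigma)\omega^2$ and $N=\lceil4\log_2(1/\omega)\rceil$.
   - (b) Take $N$ inexact Newton steps with target $\nu$, reaching the primal point $x^{(1)}$.
   - (c) Set $\mu\leftarrow(1-h)\nu$ and take $N$ steps with target $\mu$, reaching $x^{(2)}$.
   - (d) Update $V,W$ by Algorithm 1 with input $(\nu,\,x^{(1)},\,(x^{(1)}-x^{(2)})/h)$, and set $\tau\leftarrow\omega\nu$.

**Theorem 3.** *Under the assumptions of Theorem 1, Algorithm 2 has the following properties.*

*(a) It returns a strictly feasible pair with $x^\top s\le2n\epsilon$ after $\mathcal O(\sqrt n\log(1/\epsilon))$ inexact Newton steps, where the constant is absolute.*

*(b) It updates the bases at most $(\ln\ln(2/\epsilon))^2$ times.*

*(c) There is a $\mu_*>0$, depending only on the problem, such that $\hat\kappa(M_G)\le30\,\Gamma_t$ in every step with target at most $\mu_*$.*

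*Proof.* If $\delta(x,s,\mu)\le1/40$ and $\sigma\le\theta\le1$, then

$$\delta(x,s,\theta\mu)\le\big(1/40+\sqrt{2n}(1-\theta)\big)/\theta\le1/20 .$$

By Lemma 7 and induction, $\delta\le1/20$ before every step and $\delta\le1/40$ after it. In particular, the final gap is at most $2n\epsilon$.

Let $\nu_1>\dots>\nu_k$ be the values of $\nu$ at the updates. We have $\nu_{j+1}\le\omega(\nu_j)\nu_j$ and $\nu_k>\epsilon/2$. Hence $\sum_j\log(1/\omega(\nu_j))\le2\log(2/\epsilon)$, and step 2 takes $\mathcal O(\log(1/\epsilon))$ Newton steps in total. Step 1 is executed $\mathcal O(\sqrt n\log(1/\epsilon))$ times. This proves (a).

The numbers $\rho_j=\ln\ln(1/\nu_j)\ge1$ satisfy

$$\rho_{j+1}\ge\rho_j+\ln(1+1/\rho_j)\ge\rho_j+1/(2\rho_j).$$

Thus $\rho_{j+1}^2\ge\rho_j^2+1$ and $k\le\rho_k^2$. This proves (b).

For (c), note that $\delta\le\omega^4$ at the end of steps 2(b) and 2(c). By Lemma 5 and (1),

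$$x^{(1)}=\nu^\Lambda\big(\hat x(\nu)+\mathcal O(\omega^4)\big),\qquad x^{(2)}=\nu^\Lambda\big((1-h)^\Lambda\hat x((1-h)\nu)+\mathcal O(\omega^4)\big).$$

Lemma 1(a) gives $\hat x(\nu)-\hat x((1-h)\nu)=\mathcal O(h\nu^\vartheta)$. Also $(I-(1-h)^\Lambda)/h=\Lambda+\mathcal O(h)$. Since $h=\Theta(\omega^2)$, the input in step 2(d) satisfies the hypothesis of Proposition 1, with constants depending only on the problem.

The bases computed at $\nu$ are used only for targets in $[\sigma^2\omega\nu,\nu]\subset[\omega\nu/2,\nu]$. For such a target, $\nu\le\sqrt{2\mu}$, so $\nu$ is small whenever $\mu$ is. The initial bases are used only for targets of at least $\sigma^2/16$. Proposition 1 and Lemma 5 now give $\hat\kappa(M_G)\le29.3\,(\Gamma_t+o(1))$ as $\mu\to0$. $\square$

### 5.3 The cost of a step

For the Nesterov-Todd, HKM and AHO scalings, each block of the factors applied to $V$ and $W$ in (4) is a multiple of the identity plus a matrix of rank at most two. Forming $M_G$ and normalizing its columns therefore takes $\mathcal O(K^2)$ arithmetic operations. A basis update takes two symmetric eigendecompositions and $\mathcal O(K^3)$ further operations.

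Consider a $K\times K$ system stored in quantum random access memory (QRAM), whose matrix $M$ has singular values in $[1/\kappa,1]$. By [9, Corollary 3.11], as stated in [1, Proposition 3], a classical solution with constant relative residual can be found with high probability using $\tilde{\mathcal O}(\|M\|_FK\kappa^2)$ QRAM accesses and gates. Here $\|M\|_F\le\sqrt K$.

Once $\mu\le\mu_*$, the quantum part of each step of Algorithm 2 thus costs

$$\tilde{\mathcal O}\big(K^{3/2}\,\Gamma_t^2\big).$$

This bound involves neither $\mu$ nor the condition number of $A$. Conjugate gradients on the normal equations perform the same step classically in $\mathcal O(K^2\Gamma_t)$ operations.

## 6 Conclusion

For every primal and dual strictly feasible SOCOP, one choice of bases together with column scaling keeps the condition number of the Nesterov-Todd OSS bounded as $\mu\to0$. The best limit is 1 under strict complementarity. Its worst case is $\Theta(t\,2^{t/2})$ when strict complementarity fails in at most $t$ cones. The same order of conditioning is eventually reached by a method that knows neither $t$ nor the optimal solution, and that updates its bases $\mathcal O((\log\log(1/\epsilon))^2)$ times.

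Two questions remain open. The first is to bound the threshold $\mu_*$ in terms of the data. The second is to find the sharp bound for semidefinite optimization, since the random walk of Lemma 3 relies on each cone having rank two.
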